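# A Short Proof of Convergence for Compositional Inference Metaprogramming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inference metaprogram divides the trace of a probabilistic program into subproblems and runs a separate Markov chain algorithm on each. Handa, Mansinghka, and Rinard showed that such a metaprogram converges to the posterior when its subproblem selection strategies are reversible and connect the trace space. We give a short, self-contained proof. Once traces are described by local rules, extracting a subproblem is a rearrangement of nodes, so one bijection gives soundness, completeness, and preservation of density. Irreducibility then follows by examining the states that cannot reach a given set. This second argument works on arbitrary probability spaces under a weaker connectivity condition.

**Keywords:** Probabilistic Programming, Metaprogramming, Markov Chain Monte Carlo

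## 1 Introduction

A probabilistic program defines a posterior distribution on its own executions, and different parts of an execution often call for different inference algorithms. *Inference metaprogramming* [Mansinghka et al. 2014, 2018] lets the programmer select these parts and assign an algorithm to each. The selection may depend on the current execution, the number of random choices may be unbounded, and the algorithm assigned to a part may itself be a metaprogram.

### 1.1 Probabilistic Inference and Convergence

Handa, Mansinghka, and Rinard [2019], cited below as HMR, gave conditions under which correct algorithms compose to a correct metaprogram. Their main theorem (their Section 5.2) assumes that the selection strategies are reversible and connect the trace space. It concludes that the metaprogram is irreducible and aperiodic and leaves the posterior stationary. Convergence in total variation is a corollary.

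Their proof has two parts. The first turns a subproblem into a program of its own and verifies this translation by eight structural inductions, with 44 cases in all. The second analyzes mixtures of kernels through embeddings into unions of product spaces. It takes six lemmas and three theorems, and then invokes the convergence theorem for general state spaces.

### 1.2 Our Result

We prove the main theorem of HMR and its corollary (Theorem 3 and Corollary 1) for the full higher-order language, with state-dependent selection and arbitrary nesting. The proof uses none of their lemmas and no Markov chain convergence theorem. It rests on two observations.

- **Extraction rearranges nodes.** Each variable is bound only once, so a trace is a forest obeying local rules, with no environments. Extraction preserves these rules at every node that it keeps. The rules at the deleted nodes hold automatically, because values outside the subproblem cannot change.
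- **The states that cannot reach a set form a trap.** If such a state lies in a class on which an inner algorithm is irreducible, then almost every state of the class has the same property. Connectivity rules this out.

The second observation also proves the general theorem in Section 4.5 of HMR. On uncountable spaces we take the last step, from irreducibility and aperiodicity to convergence, from the same classical theorem that they use.

Two points in HMR need care. Their connectivity condition, as printed, always fails for the empty set, so we exclude that set. They also need equivalent traces to yield the same subprogram, which we prove in Lemma 4. Section 5.3 treats the other ways of reading their definitions.

## 2 Language and Execution Model

We use the language of HMR. Its expressions are
$$e ::= x \mid \lambda x.e \mid \mathsf{Dist}(e) \mid (e_1\ e_2).$$
A program is a finite list of statements $\mathsf{assume}\ x=e$ and $\mathsf{observe}(\mathsf{Dist}(e)=d)$, with bound variables renamed apart from each other and from the free variables. We call $\mathsf{Dist}(e)$ a *choice* with *argument* $e$. The application $(e_1\ e_2)$ has *head* $e_1$ and *argument* $e_2$.

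Each symbol $\mathsf{Dist}$ has countably many *outcomes* $d$, which are expressions without choices. Its density $\mathsf{pdf}(v,d)$, possibly zero, depends on the value $v$ of the argument. For free variables and substitution, the outcomes count as part of $\mathsf{Dist}(e)$.

**Traces:** View a program as a list of syntax trees whose leaves are variables and $\lambda$-terms. An *annotated forest* is a finite forest obtained by adding the following data.

- Every node gets an identifier and a value.
- Every choice gets an outcome and a further annotated tree, its *result*.
- An application may get a name and a further annotated tree, its *body*.

Erasing these additions *rolls back* a tree to an expression, and a forest to a program. The statement $\mathsf{assume}\ x=e$ *binds* $x$ to the root of its tree. An application with name $x$ binds $x$ to its argument. We often refer to a subtree by its root.

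A *trace* of $p$ is an annotated forest that rolls back to $p$, has *fresh names* (no name is bound twice and no free variable of $p$ is bound), and obeys these rules at every node:

- **(R1)** A $\lambda$-term is its own value. A variable has the value of the node to which it is bound, and is its own value if it is unbound.
- **(R2)** The result of a choice rolls back to its outcome, and the choice has the value of its result.
- **(R3)** If the head of an application has value $\lambda y.b$, the application has a name $x$ and a body that rolls back to $b[x/y]$, and it has the value of that body. Otherwise it has no name or body, and its value is the formal application of the values of its head and argument.

These are the traces of the call-by-value evaluator in HMR, Figure 3. To see this, follow that evaluator from left to right. Each free variable it meets is either free in $p$ or already bound. Since no name is bound twice, each of its environments is a restriction of the single list of bindings. A closure is therefore determined by its $\lambda$-term and the bindings, and (R1)–(R3) prescribe exactly the evaluator's steps.

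Let $T_p$ be the countable set of traces of $p$, up to renaming of identifiers and bound names. Densities, strategies, and algorithms are understood to respect such renaming. The *weight* $w(t)$ is the product of $\mathsf{pdf}(v,d)$ over the choices and observations of $t$, with closures in $v$ recovered from the bindings. If $Z_p=\sum_{t\in T_p}w(t)$ is positive and finite, the *posterior* is $\mu_p=w/Z_p$.

**Valid Subproblems:** Each choice has an extra *sample node*, which stands for its outcome. We say which nodes an expression node *reads*:

- A bound variable reads the node to which it is bound.
- A choice reads its sample node and its result.
- An application reads its head and its body, or its head and its argument if it has no body.

A set $\mathcal S$ of nodes of $t$ is a *valid subproblem* if it satisfies the following two conditions. They spell out the closure conditions on the dependence graph in HMR, Figure 5.

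- **(V1)** If $\mathcal S$ contains the sample node of a choice, it contains every node of the result. If it contains the head of an application, it contains every node of the body.
- **(V2)** An expression node outside $\mathcal S$ reads only nodes outside $\mathcal S$.

**Skeletons:** Fix $t\in T_p$ and a valid $\mathcal S$. A choice is *frozen* if its sample node is outside $\mathcal S$. An application is *frozen* if it has a body and its head is outside $\mathcal S$. A node is *hidden* if it lies in the result or body of an unfrozen node, and *visible* otherwise. By (V1), hidden nodes belong to $\mathcal S$ and are never frozen.

To form the *skeleton* of $(t,\mathcal S)$, mark the frozen nodes. Then erase all identifiers and values, together with the outcomes, results, names, and bodies of unfrozen nodes. An annotated forest *fits* the skeleton if it arises by filling in the erased data, with fresh names, so that each frozen node has the value of its result or body.

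**Lemma 1.**

*(a) Each free variable of the expression at a visible node $n$ is free in $p$, or was bound by an $\mathsf{assume}$ statement or a frozen application before the evaluation of $n$ began.*

*(b) If a forest fits the skeleton and obeys the rules at all unfrozen nodes, then each expression node of $t$ outside $\mathcal S$ has the same value in that forest as in $t$.*

The proof is in Appendix A.2.

**Entangled Subproblem Inference:** The relation $\mathcal S\vdash t\equiv t'$ of HMR, Figure 6, describes the traces $t'$ that inference on $\mathcal S$ may produce. It makes three demands:

1. The trace $t'$ fits the skeleton.
2. Observations and frozen nodes keep their identifiers (for a choice, that of its sample node). All other identifiers may change.
3. An application with no body, whose head is outside $\mathcal S$, still has no body.

By Lemma 1(b), the first demand implies the third. So, up to identifiers, the traces equivalent to $t$ are exactly those that fit its skeleton.

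## 3 Independent Subproblem Inference

**Extract Trace:** Given a forest that fits the skeleton, process the nodes of the skeleton in evaluation order and emit statements as follows.

- At a frozen choice with outcome $d$, process the argument $a$ and emit $\mathsf{observe}(\mathsf{Dist}(a)=d)$. Then process the result and put it in place of the choice.
- At a frozen application with name $x$, process the head $h$ and emit $\mathsf{assume}\ z=h$ for a new name $z$. Next process the argument $a$ and emit $\mathsf{assume}\ x=a$. Then process the body and put it in place of the application.
- At any other node, process the head and argument, if present, and leave the rest alone.
- Emit each original statement once its tree has been processed.

The output rolls back to a program $p_s$, the *subprogram*, which depends only on the skeleton. The syntax nodes of $p_s$ are exactly the unfrozen expression nodes of the skeleton.

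**Stitch Trace:** Given an annotated forest that rolls back to $p_s$, copy the annotations of each syntax node of $p_s$ to the corresponding node of the skeleton. Give each frozen node the value of its result or body.

These are the operations of HMR, Figures 7 and 8. In their two stitching rules for choices we use the stitched argument, as their proofs do.

**Soundness and Completeness:** One statement covers both properties, as well as preservation of density.

**Theorem 1.** *Extraction is a weight-preserving bijection from the traces of $p$ that fit the skeleton onto $T_{p_s}$. Its inverse is stitching.*

The proof is in Appendix A.2.

## 4 Convergence of Stochastic Alternating Class Kernels

### 4.1 Preliminaries

Let $(T,\Sigma,\pi)$ be any probability space.

**Definition 1 (Targeting).** A Markov kernel $K$ *targets* $\pi$ if it has these three properties:

- *Stationarity:* $\pi K=\pi$.
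- *Irreducibility:* for every $t\in T$ and every $B$ with $\pi(B)>0$, some $n\ge1$ has $K^n(t,B)>0$.
- *Aperiodicity:* $K$ has no *cycle*. A cycle is a family of disjoint measurable sets $E_j$, $j\in\mathbb Z/d\mathbb Z$, with $d\ge2$, whose union has probability one and which satisfy $K(t,E_{j+1})=1$ for all $t\in E_j$.

**Lemma 2.** *If $T$ is countable and discrete and $K$ targets $\pi$, then $K^n(t,\cdot)\to\pi$ in total variation whenever $\pi(t)>0$.*

This fact is classical. Appendix A.1 includes a short proof.

### 4.2 Class Kernels

Partition $T$ into *classes*, each carrying the $\sigma$-algebra induced by $\Sigma$. Write $[t]$ for the class of $t$, and $[A]$ for the union of the classes that meet $A$. Some classes are designated *proper*, and almost every $t$ lies in a proper class. Each proper class $C$ carries a conditional distribution $\pi_C$, so that
$$\pi(A)=\int \pi_{[t]}(A)\,\pi(dt)\qquad(A\in\Sigma). \tag{1}$$
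Here $\pi_C(A)$ means $\pi_C(A\cap C)$.

**Definition 2 (Class kernel).** A *class kernel* is a Markov kernel of the form $K(t,A)=K_{[t]}(t,A\cap[t])$, where each $K_C$ is a Markov kernel on $C$ that targets $\pi_C$ if $C$ is proper.

The class kernels of HMR have this form. Their classes are the fibers of the first component of a class function, and all are proper. We allow improper classes because a subprogram of total weight zero has no posterior.

### 4.3 Connecting the Probability Space

Now take $k$ such partitions, and write $[A]_i$ for $[A]$ in the $i$th partition.

**Definition 3 (Connecting).** A set $A\in\Sigma$ is a *trap* if $\pi_C(A)=1$ for every proper class $C$, of any of the partitions, that meets $A$. The partitions *connect* the space if every nonempty trap has probability one.

In HMR the sets $[A]_i$ are measurable, and the connectivity condition says that if $[A]_i$ and $[A]_j$ agree up to a null set, then they have probability one. Since $A=\emptyset$ always violates this, we impose it for nonempty $A$ only. We need it only when the agreement holds for all pairs $i,j$ at once.

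**Lemma 3.** *The connectivity condition of HMR implies Definition 3.*

The proof is in Appendix A.1.

Definition 3 is strictly weaker. Consider the two coordinate partitions of $\mathbb R^2$ under a nondegenerate Gaussian. They satisfy Definition 3 by Fubini's theorem, while a singleton $A$ violates the condition of HMR.

### 4.4 Stochastic Alternating Class Kernels

**Theorem 2.** *Let $K_1,\dots,K_k$ be class kernels whose partitions connect the space, and let $q_1,\dots,q_k>0$ sum to one. Then $K=\sum_i q_iK_i$ targets $\pi$.*

The proof is in Appendix A.1.

If $\Sigma$ is countably generated, any kernel that targets $\pi$ satisfies $K^n(t,\cdot)\to\pi$ in total variation for $\pi$-almost every $t$ [Athreya et al. 1996; Roberts and Rosenthal 2004, Theorem 4]. Theorem 2 therefore gives the convergence theorem in Section 4.5 of HMR. The results on metaprograms below do not use this citation.

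## 5 Inference Metaprograms

### 5.1 Preliminaries

**Reversible Subproblem Selection Strategies:** A strategy $\mathsf{SS}$ assigns a valid subproblem to each trace. Following HMR, it is *reversible* on $p$ if, for all traces $t_1,\dots,t_n$ of $p$,
$$\big(\mathsf{SS}(t_i)\vdash t_i\equiv t_{i+1}\ \text{ for all } i<n\big)\implies \mathsf{SS}(t_n)\vdash t_n\equiv t_1 .$$
Write $\mathrm{sk}(t)$ for the skeleton of $(t,\mathsf{SS}(t))$.

**Lemma 4.** *If $\mathsf{SS}$ is reversible on $p$ and $t'\in T_p$ fits $\mathrm{sk}(t)$, then $\mathrm{sk}(t')=\mathrm{sk}(t)$.*

The proof is in Appendix A.3.

The traces equivalent to $t$ are therefore exactly those with the same skeleton, and these sets partition $T_p$. We call a class $C$ proper if $\mu_p(C)>0$, and give it the distribution $\mu_p(\cdot\mid C)$. Equation (1) is then the law of total probability.

### 5.2 Inference Metaprogramming

A metaprogram is a black-box algorithm $b$ or a mixture:
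$$ip ::= b \mid \{q_1\ \mathsf{infer}(\mathsf{SS}_1,ip_1),\ \dots,\ q_k\ \mathsf{infer}(\mathsf{SS}_k,ip_k)\}.$$
A black box supplies a Markov kernel on $T_p$ for each program $p$. At a trace $t$, a mixture picks $i$ with probability $q_i>0$, extracts the subproblem $\mathsf{SS}_i(t)$, runs one step of $ip_i$ on the subprogram, and stitches the new subtrace back. By Theorem 1, this also defines a Markov kernel on $T_p$.

The next definition lists the hypotheses of HMR level by level, with connectivity weakened to Definition 3.

**Definition 4 (Admissibility).** Let $p$ have a posterior. A black box is *admissible* on $p$ if its kernel targets $\mu_p$. A mixture is admissible on $p$ if:

1. its strategies are reversible on $p$;
2. their partitions connect $(T_p,\mu_p)$; and
3. each $ip_i$ is admissible on the subprogram of each proper class of $\mathsf{SS}_i$.

**Theorem 3.** *If a metaprogram is admissible on $p$, then its kernel is $\mu_p$-irreducible and aperiodic and has stationary distribution $\mu_p$. In particular, a metaprogram admissible on all its input programs is a generalized Markov kernel in the sense of HMR.*

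*Proof.* We use induction on the metaprogram. For a black box the conclusion is the hypothesis.

For a mixture, let $K_i$ be the kernel of $\mathsf{infer}(\mathsf{SS}_i,ip_i)$ and let $C$ be a class of $\mathsf{SS}_i$. By Lemma 4, all traces in $C$ have the same skeleton. They therefore have the same subprogram $p_s$ and the same extraction and stitching maps. By Theorem 1, extraction identifies $C$ with $T_{p_s}$, and it identifies $K_i$ on $C$ with the kernel of $ip_i$ on $p_s$.

If $C$ is proper, extraction also identifies $\mu_p(\cdot\mid C)$ with $\mu_{p_s}$, because it preserves weights. The kernel of $ip_i$ targets $\mu_{p_s}$ by induction. So each $K_i$ is a class kernel, and Theorem 2 applies. ∎

**Corollary 1.** *A metaprogram admissible on $p$ converges to $\mu_p$ in total variation from every trace of positive weight, that is, from $\mu_p$-almost every trace.*

*Proof.* Combine Theorem 3 with Lemma 2. ∎

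### 5.3 Other Readings of the Hypotheses

The proofs above do not depend on this subsection.

**Traces of Weight Zero:** One might assume connectivity only for sets of positive probability, or forbid choices from recording outcomes of density zero. In either case, restrict every $T_p$ to its traces of positive weight. Extraction respects this restriction, stationarity keeps the black boxes inside it, and every nonempty set now has positive probability. The same proofs give Theorem 3 on these traces, and Corollary 1 is unchanged.

**Null Sets in General Spaces:** On uncountable spaces, the connectivity condition of HMR cannot be restricted to sets of positive probability. Let $T=(\mathbb R/\mathbb Z)\times\{0,1\}$ carry the uniform measure, and let $\alpha$ be irrational. One partition pairs $(\theta,0)$ with $(\theta,1)$, and the other pairs $(\theta,0)$ with $(\theta+\alpha,1)$. Each class kernel resamples uniformly within a pair.

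If $[A]_1=U\times\{0,1\}$ agrees with $[A]_2$ up to a null set, then $U$ is almost invariant under rotation by $\alpha$. By ergodicity it has measure zero or one, so the restricted condition holds. Yet the chain stays in a countable set and does not converge in total variation.

**Identifiers:** HMR attribute to soundness the fact that equivalent traces yield the same subprogram, but soundness concerns one fixed subproblem. Lemma 4 derives this fact from reversibility, using the identifiers in their Figure 6. If identifiers are erased before reversibility is tested, one must assume that each class has a single subprogram and extraction map. Their construction of generalized class kernels presupposes this, and our proof then applies unchanged.

That assumption could not be dropped. Take a program with a fair coin and a second choice that has only one outcome. Select the coin when it shows heads, and both choices when it shows tails. Without identifiers this strategy is reversible and has a single class, but the two traces yield different subprograms. A correct black box may turn the coin over with probability $1/2$ in the first and $1/4$ in the second. The stationary distribution is then $(1/3,2/3)$ instead of $(1/2,1/2)$.

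## 6 Related Work

**Subproblem Inference:** Subproblems and inference metaprograms come from Venture [Mansinghka et al. 2014, 2018]. The theorem proved here is due to HMR; see also Handa [2019]. Extraction, stitching, reversibility, class kernels, and the outer induction in Theorem 3 are all theirs. We know of no later proof of the theorem. Our contributions are the proof of Theorem 1 through skeletons, Lemma 4, and the use of traps in place of their reachability analysis.

**Semantics and Compilation:** Replacing environments by one store of freshly named bindings is a standard device [Launchbury 1993]. Extraction lifts intermediate computations into top-level statements, much as conversion to A-normal form does [Flanagan et al. 1993].

**Hybrid Samplers:** Tierney [1994] treats mixtures of kernels, and our arguments for stationarity and aperiodicity are the standard ones that HMR also use. It is likewise standard that the states unable to reach a set form an absorbing set [Meyn and Tweedie 2009]. Roberts and Rosenthal [2006] study Harris recurrence of Metropolis-within-Gibbs chains, and Qin et al. [2023] compare the spectral gaps of hybrid and exact Gibbs samplers.

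Berti et al. [2008] show that an almost-everywhere connectivity condition characterizes the strong law for two-component Gibbs samplers. They obtain convergence in total variation under an additional absolute continuity assumption. The example in Section 5.3 uses the familiar irrational rotation to exhibit this distinction.

**Asymptotic Convergence:** Our proof of Lemma 2 is Doeblin's contraction argument with a truncation. Forré [2026] extends Doeblin's argument to general spaces, also using the fact that domination by the stationary distribution persists along the chain.

## 7 Conclusion

Convergence of inference metaprograms reduces to two facts. A class of traces with a common skeleton is a weight-preserving copy of the trace space of a subprogram. A mixture of kernels that are correct on their classes is correct on the whole space when every nonempty trap has probability one.

## References

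- K. B. Athreya, H. Doss, and J. Sethuraman. 1996. On the convergence of the Markov chain simulation method. *Annals of Statistics* 24, 69–100.
- P. Berti, L. Pratelli, and P. Rigo. 2008. Trivial intersection of σ-fields and Gibbs sampling. *Annals of Probability* 36, 2215–2234.
- C. Flanagan, A. Sabry, B. F. Duba, and M. Felleisen. 1993. The essence of compiling with continuations. In *PLDI*.
- P. Forré. 2026. A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.
- S. Handa. 2019. *Composable Inference Metaprogramming Using Subproblems.* S.M. thesis, MIT.
- S. Handa, V. Mansinghka, and M. Rinard. 2019. Compositional inference metaprogramming with convergence guarantees. arXiv:1907.05451.
- J. Launchbury. 1993. A natural semantics for lazy evaluation. In *POPL*.
- V. Mansinghka, U. Schaechtle, S. Handa, A. Radul, Y. Chen, and M. Rinard. 2018. Probabilistic programming with programmable inference. In *PLDI*.
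- V. Mansinghka, D. Selsam, and Y. Perov. 2014. Venture: a higher-order probabilistic programming platform with programmable inference. arXiv:1404.0099.
- S. Meyn and R. L. Tweedie. 2009. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- Q. Qin, N. Ju, and G. Wang. 2023. Spectral gap bounds for reversible hybrid Gibbs chains. arXiv:2312.12782.
- G. O. Roberts and J. S. Rosenthal. 2004. General state space Markov chains and MCMC algorithms. *Probability Surveys* 1, 20–71.
- G. O. Roberts and J. S. Rosenthal. 2006. Harris recurrence of Metropolis-within-Gibbs and trans-dimensional Markov chains. *Annals of Applied Probability* 16, 2123–2139.
- L. Tierney. 1994. Markov chains for exploring posterior distributions. *Annals of Statistics* 22, 1701–1728.

## A Appendix

### A.1 Convergence

**Proof of Lemma 2.** By stationarity the chain stays in the support of $\pi$, so we discard all other states. Let $d$ be the greatest common divisor of the lengths of the positive-probability paths from $t$ to itself. Two paths from $t$ to the same state have congruent lengths modulo $d$, since both can be completed by the same path back to $t$. If $d\ge2$, these residues would define a cycle. So $d=1$, and the return lengths, being closed under addition, include all large integers. By irreducibility, each state $a$ then has $K^m(a,t)>0$ for all large $m$.

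Put $\nu_n=K^n(t,\cdot)-\pi$. Since $\nu_{n+1}=\nu_nK$, the $\ell^1$ norm $\|\nu_n\|$ decreases to a limit $\delta$. Stationarity gives $\pi(t)K^n(t,\cdot)\le\pi$, so $|\nu_n|\le\pi/\pi(t)$.

Take a finite set $F$ and put $\eta=\pi(F^c)/\pi(t)$. Choose $m$ and $\varepsilon>0$ with $K^m(a,t)\ge\varepsilon$ for all $a\in F$. Splitting $\varepsilon$ off each of these entries of $K^m$ gives
$$\|\nu_{n+m}\|\le\|\nu_n\|-\varepsilon|\nu_n|(F)+\varepsilon|\nu_n(F)|\le(1-\varepsilon)\|\nu_n\|+2\varepsilon\eta .$$
The second inequality uses $|\nu_n|(F^c)\le\eta$ and $\nu_n(F)=-\nu_n(F^c)$. Letting $n\to\infty$ gives $\delta\le2\eta$, and $\eta$ can be made arbitrarily small. ∎

**Proof of Lemma 3.** Let $A$ be a nonempty trap. Every proper class $C$ of the $i$th partition has $\pi_C([A]_i\setminus A)=0$, whether or not it meets $A$. By (1), every $[A]_i$ agrees with $A$ up to a null set. The condition of HMR now gives $\pi(A)=1$. ∎

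**Proof of Theorem 2.**

*Stationarity.* By (1),
$$\pi K_i(A)=\int(\pi_{[t]_i}K_i)(A)\,\pi(dt)=\int\pi_{[t]_i}(A)\,\pi(dt)=\pi(A).$$
Averaging over $i$ gives $\pi K=\pi$.

*Aperiodicity.* A cycle for $K$ is a cycle for $K_1$, because $q_1>0$. By (1), its union has $\pi_C$-probability one for some proper class $C$ of the first partition. Intersecting with $C$ gives a cycle for $K_1$ on $C$, which is impossible.

*Irreducibility.* Let $\pi(B)>0$ and consider the measurable set
$$A=\{t: K^n(t,B)=0\text{ for all }n\ge1\}.$$
For $t\in A$ and $m\ge1$ we have $K^m(t,A^c)=0$, since otherwise $t$ could reach $B$ through $A^c$. As $K^m\ge q_i^mK_i^m$, also $K_i^m(t,A^c)=0$ for every $i$ and $m$. If $C=[t]_i$ is proper, irreducibility of $K_i$ on $C$ forces $\pi_C(A^c)=0$. Thus $A$ is a trap.

Since $\int K(t,B)\,\pi(dt)=\pi(B)>0$, we have $\pi(A)<1$. By connectivity, $A$ is empty. ∎

### A.2 Soundness and Completeness

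**Proof of Lemma 1.**

(a) Use induction on the time at which the evaluation of $n$ begins. The claim is clear for the root of a statement. Heads, arguments, and results inherit it from their parents. The remaining case is the body $b[x/y]$ of a frozen application, and there $x$ has just been bound by that application.

The term $\lambda y.b$ is the value of the head, which lies outside $\mathcal S$. A node with this value is either a $\lambda$-leaf or copies the value from a node that it reads and whose evaluation finished earlier. Following these copies backward, we stay outside $\mathcal S$ by (V2) and arrive at a leaf $\lambda y.b$. This leaf is visible and was evaluated before $n$. The induction hypothesis applies to it and covers the other free variables of $b[x/y]$.

(b) Use induction on the time at which evaluation finishes in $t$. Let $n\notin\mathcal S$. By (V2) and induction, the expression nodes that $n$ reads in $t$ are visible and keep their values.

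- A $\lambda$-term is its own value.
- By (a), a variable is either unbound in both forests or has its binding recorded in the skeleton.
- A choice, or an application with a body in $t$, is frozen by (V2). It copies the unchanged value of its result or body.
- An application without a body in $t$ has unchanged head and argument values. By (R3), it still has no body and keeps its value. ∎

**Proof of Theorem 1.**

*Names.* During extraction, the $\mathsf{assume}$ for a name is emitted as soon as that name is bound, and a node is emitted only after its processing has begun. By Lemma 1(a), the free variables of $p_s$ are therefore among those of $p$. So freshness of names carries over in both directions, up to renaming.

*Forests.* A forest that fits the skeleton and a forest with fresh names that rolls back to $p_s$ are specified by the same data, namely the annotations of the unfrozen nodes of the skeleton. Extraction and stitching are thus inverse bijections between these two sets of forests.

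*Unfrozen nodes.* Extraction deletes only frozen nodes, and replaces each by a node of the same value. Every surviving node keeps its value, the values of its head and argument, and its entire result or body. Every name stays bound to a node of the same value, and the new names $z$ are never read. Hence the extracted forest is a trace of $p_s$ if and only if the original forest obeys the rules at all unfrozen nodes.

*Frozen nodes.* It remains to show that such a forest is a trace of $p$. The skeleton fixes the rollback of every statement and of the result or body of every frozen node, so these are the same as in $t$. The forest therefore rolls back to $p$ and obeys (R2) at frozen choices. The head of a frozen application lies outside $\mathcal S$, so by Lemma 1(b) it has the same value $\lambda y.b$ as in $t$. The body rolls back to $b[x/y]$, as it does in $t$. Thus (R3) holds as well.

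*Weights.* Each frozen choice becomes an observation with the same distribution, outcome, and argument value, under the same bindings. Every other factor of the weight is unchanged. ∎

### A.3 Metaprogramming

**Proof of Lemma 4.** Choose the identifiers of $t'$ so that $\mathsf{SS}(t)\vdash t\equiv t'$ and the two traces share only the identifiers that this relation requires. Reversibility with $n=2$ gives $\mathsf{SS}(t')\vdash t'\equiv t$. Each frozen node of $t'$ thus shares its identifier with the corresponding node of $t$. By our choice of identifiers, that node is frozen in $t$.

Moreover, $t$ fits $\mathrm{sk}(t')$, so the same argument applies with the two traces exchanged. They therefore have the same frozen nodes. Since $t'$ fits $\mathrm{sk}(t)$, forming its skeleton erases exactly the data that were filled in, and leaves $\mathrm{sk}(t)$. ∎
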